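# PAC Prediction Sets Under Many Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model typically meets many target distributions, and its prediction sets must be calibrated for each. We ask how many labels this takes when importance weights are known and unlabeled examples are free. We require probably approximately correct (PAC) sets with error at most $\varepsilon$ that are no larger than the oracle sets with error $\varepsilon-\gamma$. For every finite family of targets, we determine the size of the smallest shared calibration set, up to a constant factor and an arbitrarily small relative change in $\gamma$. This size is attained by an online algorithm that sees the targets one at a time, and the constant does not depend on the family or its size. Looking at earlier labels when choosing new ones saves a factor of order at most $\min\{\varepsilon/\gamma,1/\varepsilon\}$, which is tight. For $\gamma=\varepsilon/2$, the cost is governed by the number of disjoint regions that each have probability of order $\varepsilon$ under some target, and a lazy form of rejection sampling suffices.

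## 1 Introduction

Prediction sets quantify uncertainty by returning several labels instead of one. Their guarantees come from a labeled calibration set, which is often expensive to collect. A model may be deployed in many hospitals, cities, or lighting conditions, and collecting a new calibration set for each is impractical.

Park et al. (2022) construct PAC prediction sets under covariate shift by rejection sampling a source calibration set and applying the Clopper-Pearson bound. In their experiments, one pooled source serves six DomainNet targets. Their sampler has two useful features. Acceptance does not depend on labels, so labels can be bought afterwards. Moreover, once the random seeds are fixed, the accepted set is monotone in the weights, so similar targets accept mostly the same examples.

These features suggest a question. *How many labels are needed to calibrate for a whole family of shifts, and must the family be known before they are bought?*

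We answer it for every finite family. We first modify rejection sampling so that it buys labels only when too many accepted examples lack one. We then give an algorithm for an arbitrary over-coverage tolerance, and prove a matching lower bound for all ways of designing a calibration set. Our main result, Corollary 1, is that the online algorithm is within a constant factor of the best design chosen with full knowledge of the targets, given slightly more tolerance. Some extra tolerance is necessary. For shifts in many independent attributes, the optimal cost grows at the Shannon capacity of the family, which can be exponentially smaller than the cost of rejection sampling from the best source.

**Related work.** PAC prediction sets go back to tolerance regions (Wilks, 1941; Vovk, 2013; Park et al., 2020). Under covariate shift, Tibshirani et al. (2019) obtain marginal coverage. PAC guarantees have been obtained by rejection sampling (Park et al., 2022), weighted tests (Almeida et al., 2025), and weight clipping (Wang & Goel, 2026). Closest to our analysis is Pournaderi (2026). His upper bound uses the average weight on the $\varepsilon$-fraction of the target where weights are largest, and his lower bound uses their second moment. These works take one source and one target as given. We borrow the idea of a tail average, but we design the calibration set, for many targets.

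Sharing seeds across sampling tasks is known as coordinated sampling (Brewer et al., 1972; Cohen, 2015). Its cost is the integral of the pointwise maximum of the target densities. This quantity is the Shtarkov (1987) sum, called coverability in reinforcement learning (Xie et al., 2023). It can exceed the true cost by an unbounded factor. Appendix A credits further ideas that we use.

## 2 Background on PAC Prediction Sets

### 2.1 PAC Prediction Sets Algorithm

Let $f:\mathcal X\times\mathcal Y\to\mathbb R_{\ge0}$ be a fixed score function, and let $C_\tau(x)=\{y\mid f(x,y)\ge\tau\}$. For a distribution $Q$ on $\mathcal X\times\mathcal Y$ and $\alpha\in(0,1)$, define the error and the oracle threshold by
$$L_Q(\tau)=\mathbb P_{(x,y)\sim Q}[f(x,y)<\tau],\qquad \tau_Q(\alpha)=\max\{\tau\ge0\mid L_Q(\tau)\le\alpha\}.$$
The maximum exists because $L_Q$ is left-continuous. Larger thresholds give smaller sets.

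**Clopper-Pearson calibration.** Let $F(k;n,\varepsilon)$ be the binomial distribution function. Given $n$ i.i.d. examples from $Q$, let $k_\tau$ count those with $f(x,y)<\tau$. Let $\hat\tau$ be the largest $\tau$ with $F(k_\tau;n,\varepsilon)\le\delta$, or $0$ if there is none. Then
$$\mathbb P[L_Q(\hat\tau)\le\varepsilon]\ge1-\delta \tag{1}$$
(Park et al., 2022, Theorem 1).

### 2.2 Poisson Interpretation of Rejection Sampling

Let $P_X$ be the source covariate distribution, and write $\langle g\rangle=\int g\,dP_X$. Draw unlabeled examples $x_1,x_2,\dots$ i.i.d. from $P_X$. As seeds, attach the arrival times $V_1<V_2<\cdots$ of an independent unit-rate Poisson process. For integrable $g\ge0$, let
$$A(g)=\{i\mid V_i\le g(x_i)\}.$$
The examples in $A(g)$ form a Poisson process with intensity $g\,dP_X$, and $g\le g'$ implies $A(g)\subseteq A(g')$. If $w=dQ_X/dP_X$, then $A(Nw)$ is an i.i.d. target sample of $\mathrm{Poisson}(N)$ size. When $w\le b$, finding it takes about $Nb$ unlabeled examples.

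## 3 PAC Prediction Sets Under Many Covariate Shifts

### 3.1 Problem Formulation

**Preliminaries and assumptions.** Targets $Q_1,\dots,Q_T$ have known importance weights $w_1,\dots,w_T$ with respect to $P_X$, which need not be bounded. They share an unknown label distribution $p(y\mid x)$. The targets are arbitrary, but do not depend on the calibration data. Throughout,
$$0<\gamma<\varepsilon\le\tfrac12,\qquad 0<\delta\le\tfrac14,\qquad \ell=\log(2/\delta).$$

**Inputs.** A procedure may buy an independent label $y\sim p(y\mid x)$ at any $x$. Its *cost* is the expected number of labels bought, in the worst case over $p(y\mid x)$. It is *passive* if its purchases do not depend on observed labels, as when a calibration set is collected in advance. The purchased covariates may have any joint distribution. It is *online* if it outputs the threshold $\hat\tau_t$ for $Q_t$ before seeing $w_{t+1}$.

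**Problem.** A procedure is *PAC with tolerance $\gamma$* if, for every $p(y\mid x)$ and every $t$,
$$\mathbb P\big[\tau_{Q_t}(\varepsilon-\gamma)\le\hat\tau_t\le\tau_{Q_t}(\varepsilon)\big]\ge1-\delta. \tag{2}$$
The right inequality says that the error is at most $\varepsilon$. The left one says that the prediction sets are contained in the oracle sets for error $\varepsilon-\gamma$. Replacing $\delta$ by $\delta/T$ makes the guarantee simultaneous over targets.

Let $n^*(\gamma)$ be the infimal cost of a passive procedure satisfying (2). Let $n^{\rm ad}(\gamma)\le n^*(\gamma)$ be the infimal cost without passivity. In both cases, the procedure knows $P_X$ and all targets in advance.

### 3.2 Lazy Rejection Sampling Strategy

Suppose that rejection sampling from $m$ labeled examples accepts $N$ on average for each target. Then $m$ times the source distribution dominates $N$ times every target. Hence, for any choice of source,
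$$m\ge N\,\langle\max\nolimits_t w_t\rangle. \tag{3}$$
This charges for every region that any target visits, however rarely. We count only regions that matter.

**Packing number.** Let $M(s)$ be the largest $M$ for which there are functions $h_1,\dots,h_M\ge0$ with
$$\sum_jh_j\le1\qquad\text{and}\qquad\max_t\langle h_jw_t\rangle\ge s\quad\text{for every }j.$$
When the $h_j$ are indicators, they are disjoint regions, each with probability at least $s$ under some target. We always have $sM(s)\le\langle\max_tw_t\rangle$.

**Algorithm.** Our first algorithm, PS-L, uses the same seeds for all targets. When $w_t$ arrives, it does the following.

1. Form the accepted set $A_t=A(Nw_t)$.
2. If more than $\varepsilon N/4$ of its members are unlabeled, buy all their labels.
3. Run Clopper-Pearson calibration on $A_t$ at level $\delta/2$, counting every unlabeled member as an error.

It is passive and online, and it only evaluates the weights at sampled points. We have the following (see Appendix B.2 for a proof).

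**Theorem 1.** *There is a universal constant $C$ such that PS-L with $N=C\ell/\varepsilon$ is PAC with tolerance $\varepsilon/2$ and costs at most $C\,M(\varepsilon/32)\,\ell+T\delta$.*

### 3.3 Arbitrary Tolerances

For smaller tolerances, it helps to sample different regions at different rates and to weight the examples. We label $A(N\kappa)$ for an *envelope* $\kappa\ge0$ that grows as targets arrive. We now assume that integrals under $P_X$, which involve no labels, can be computed.

**Deficit.** For a target with weight $w$, give each labeled example the weight $u=w/(w+\kappa)$, with $0/0=0$. Since
$$\kappa u=w-wu, \tag{4}$$
the weighted sample represents the target except for a missing density $wu$. The *deficit* is the largest mass missing from an $\varepsilon$-fraction of the target:
$$D_w(\kappa)=\max\Big\{\Big\langle\frac{h\,w^2}{w+\kappa}\Big\rangle\ \Big|\ 0\le h\le1,\ \langle hw\rangle\le\varepsilon\Big\}. \tag{5}$$
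A maximizer $h$ selects the $\varepsilon$-fraction on which $u$ is largest, splitting ties fractionally. The complexity of the family is
$$\Gamma(\beta)=\inf\big\{\langle\kappa\rangle\ \big|\ D_{w_t}(\kappa)\le\beta\text{ for all }t\big\}.$$

**Algorithm.** Our second algorithm, PS-D, never solves this optimization problem. Whenever the deficit is too large, it adds the missing density to the envelope.

> **Algorithm 1 (PS-D), with parameter $\rho\in(0,1)$.**
>
> Set $\eta=\rho\gamma/4$, $N=2\gamma\ell/\eta^2$, and $\kappa=0$. For each arriving weight $w$:
>
> 1. While $D_w(\kappa)>\gamma-2\eta$, take a maximizer $h$ in (5) and set $\kappa\leftarrow\kappa+hw^2/(w+\kappa)$.
> 2. Buy the missing labels in $A(N\kappa)$.
> 3. With $u=w/(w+\kappa)$, output
> $$\hat\tau=\sup\Big\{\tau\ge0\ \Big|\ \frac1N\sum_{i\in A(N\kappa)}u(x_i)\,\mathbb 1\big(f(x_i,y_i)<\tau\big)\le\varepsilon-\gamma+\eta\Big\}.$$

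The key fact is that a fixed fraction of every update falls under the optimal envelope, although the algorithm does not know that envelope (see Appendix B.3 for a proof).

**Lemma 1.** *Step 1 always terminates, and $\langle\kappa\rangle\le(2/\rho)\,\Gamma((1-\rho)\gamma)$ throughout the run.*

The deficit controls both the bias and the variance in Step 3, which gives the following (see Appendix B.4 for a proof).

**Theorem 2.** *PS-D is passive, online, and PAC with tolerance $\gamma$. Its cost is at most*
$$\frac{64}{\rho^3}\cdot\frac{\Gamma((1-\rho)\gamma)\,\ell}{\gamma}.$$

### 3.4 Optimality

A lower bound requires that labels carry information that the scores alone do not.

**Assumption 1.** There are a threshold $\tau_0$ and measurable maps $y^-,y^+$ such that $f(x,y^-(x))<\tau_0\le f(x,y^+(x))$ for all $x$.

This holds with $\tau_0=1/|\mathcal Y|$ for any softmax score that is nowhere exactly uniform. Let
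$$G(\gamma)=\min\{\varepsilon/\gamma,\ 1/\varepsilon\}.$$
We have the following (see Appendix B.5 for a proof).

**Theorem 3.** *Under Assumption 1, for every family of targets, $\beta\in(0,\varepsilon)$, and $\rho\in(0,1)$,*
$$n^*\big((1-\rho)\beta\big)\ge\frac{1}{4\log(2/\rho)}\cdot\frac{\Gamma(\beta)\,\ell}{\beta},\qquad n^{\rm ad}\big((1-\rho)(1-\varepsilon)\beta\big)\ge\frac{\rho^2}{8\,G(\beta)}\cdot\frac{\Gamma(\beta)\,\ell}{\beta}.$$

Thus $\Gamma(\gamma)\ell/\gamma$ characterizes $n^*(\gamma)$, up to a relative change $\rho$ in $\gamma$ and factors depending only on $\rho$. Taking $\beta=(1-\rho)\gamma$ and combining with Theorem 2 gives our main result.

**Corollary 1.** *Under Assumption 1, for every sequence of targets, the online algorithm PS-D costs at most*
$$\frac{256\log(2/\rho)}{\rho^3}\;n^*\big((1-\rho)^2\gamma\big).$$
*It also costs at most $512\,\rho^{-5}\,G(\gamma)\;n^{\rm ad}\big((1-\rho)^2(1-\varepsilon)\gamma\big)$.*

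**Packing interpretation.** The two complexity measures are related as follows (see Appendix B.6 for proofs).

**Proposition 1.** *For $0<s<\beta<s'\le\varepsilon$,*
$$\frac{s'(s'-\beta)}{\beta}\,M(s')\le\Gamma(\beta)\le\frac{4\varepsilon\beta s}{(\beta-s)^2}\,M(s).$$

**Corollary 2.** *Suppose Assumption 1 holds and $\varepsilon\le1/4$. For universal constants $c,C>0$,*
$$c\,M(\varepsilon)\,\ell\le n^{\rm ad}(\varepsilon/2)\le n^*(\varepsilon/2)\le C\,M(\varepsilon/4)\,\ell,$$
*and PS-D attains the upper bound.*

For one target, $M(s)=\lfloor1/s\rfloor$, and we recover the classical order $\ell/\varepsilon$. In general, $1/\varepsilon$ is replaced by the number of disjoint regions in which errors could hide.

## 4 Examples

### 4.1 Comparison with Rejection Sampling

**Rare private regions.** Let the covariate distribution of $Q_t$ be $(1-a)R_0+aR_t$, where $a=\varepsilon/64$ and $R_0,\dots,R_T$ have disjoint supports. Then $\langle\max_tw_t\rangle=1+(T-1)a$, so (3) grows linearly in $T$. In contrast, each function in a packing at level $\varepsilon/32$ has $R_0$-mass at least $\varepsilon/64$. Thus $M(\varepsilon/32)\le64/\varepsilon$, and PS-L costs $O(\ell/\varepsilon)+T\delta$.

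**Shifts in independent attributes.** Fix distributions $q_1,\dots,q_J$ on a finite set, and consider all targets $q_{j_1}\otimes\cdots\otimes q_{j_d}$. Then $M(s)$ is the largest size of a length-$d$ code for the channel $j\mapsto q_j$ whose randomized decoder recovers each message with probability at least $s$. By the channel coding theorem and its strong converse (Gallager, 1968, Chapter 5), $d^{-1}\log M(s)$ converges to the Shannon capacity $\mathsf C$ for every fixed $s\in(0,1)$. In the setting of Corollary 2, with $\varepsilon$ and $\delta$ fixed, the optimal cost is therefore $e^{d\mathsf C+o(d)}$.

For $d$ binary attributes, each with frequency $1/4$ or $3/4$, the exponential growth rates are as follows.

| Approach | Growth of the cost |
|---|---|
| A separate calibration set for each target | $2^d$ |
| Rejection sampling from the best source, by (3) | $1.5^d$ |
| PS-D, and the optimum | $(3^{3/4}/2)^d\approx1.14^d$ |

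### 4.2 Limits of Corollary 1

The factor $G$ cannot be improved, and the change in tolerance cannot be removed. Both examples use $\mathcal Y=\{0,1\}$ and $f(x,y)=y$ (see Appendices B.7 and B.8 for proofs).

**Proposition 2.** *There is a universal $c>0$ such that, whenever $\gamma\le\varepsilon/4$, some family has $n^*(\gamma)\ge c\,G(\gamma)\,n^{\rm ad}(\gamma)$.*

**Proposition 3.** *Fix $\varepsilon,\gamma,\delta$, and any $R>0$. There is a finite $\mathcal X$ such that every online procedure that is PAC with tolerance $\gamma$ for all target sequences costs more than $R\,n^*(\gamma)$ on some sequence.*

## 5 Conclusion

We have characterized the size of a calibration set that serves a given family of covariate shifts, and shown that such a set can be built online. Our results are theoretical and assume known weights, and the constants are large and unoptimized. For an individual family, we determine the label-adaptive cost only within the factor $G(\gamma)$. Future work includes closing that gap, using estimated weights, and allowing targets that react to earlier thresholds.

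## References

- D. Almeida et al. High probability risk control under covariate shift. 2025.
- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.
- P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.
- S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. *IEEE Trans. Inf. Theory*, 2018.
- K. Brewer, L. Early, and S. Joyce. Selecting several samples from a single population. *Austral. J. Statist.*, 1972.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- E. Cohen. Multi-objective weighted sampling. *HotWeb*, 2015.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- W. Han, L. Qu, T. Zhou, Z. Li, and L. Liang. The label complexity of useful class-conditional prediction sets under distribution shift. arXiv:2607.18088, 2026.
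- A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- C. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*, 2016.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- S. Park, O. Bastani, N. Matni, and I. Lee. PAC confidence sets for deep neural networks via calibrated prediction. *ICLR*, 2020.
- S. Park, E. Dobriban, I. Lee, and O. Bastani. PAC prediction sets under covariate shift. *ICLR*, 2022.
- M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.
- Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.
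- R. Tibshirani, R. Barber, E. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
- V. Vovk. Conditional validity of inductive conformal predictors. *Machine Learning*, 2013.
- J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.
- S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 1941.
- T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Additional Related Work

**Smoothed weights.** Regularizing the denominator of an importance weight is known as implicit exploration (Neu, 2015). Without the restriction to an $\varepsilon$-fraction, our deficit is a rescaling of the $L_1$-coverage objective of Amortila et al. (2024), who use it to design exploration policies. Our contributions are the matching lower bound for every family and the constant-factor online construction.

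**Sampling and estimation.** The Poisson form of rejection sampling is standard (Maddison, 2016). For a fixed source and target, Chatterjee & Diaconis (2018) show that importance sampling typically needs a sample size exponential in the Kullback-Leibler divergence. This anticipates the upper bound on the exponent in Section 4.1. For a fixed design, two-point bounds are known to be nearly tight for linear functionals (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Han et al. (2026) study the label cost of class-conditional calibration on one target.

**Proof techniques.** Lemma 2 uses the greedy view of channel coding of Barman & Fawzi (2018). Inequality (7) is the standard change-of-measure argument (Kaufmann et al., 2016). Proposition 3 adapts the halving construction familiar from online set cover (Alon et al., 2009).

## B Proofs

### B.1 A Covering Lemma

**Lemma 2.** *For $0<s<v$, there is $\kappa_0\ge0$ such that $\langle(w_t-\kappa_0)_+\rangle\le v$ for all $t$ and $\langle\kappa_0\rangle\le\frac{sv}{v-s}M(s)$.*

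*Proof.* Start with $\kappa_0=0$. While some target has $\langle(w_t-\kappa_0)_+\rangle>v$, replace $\kappa_0$ by $\max(\kappa_0,w_t)$. If $k$ targets are selected, then $\langle\kappa_0\rangle\ge kv$. The case $k=0$ is trivial.

Partition $\mathcal X$ into sets $B_1,\dots,B_k$ according to which selected weight attains the maximum. Let $m_j$ be the probability of $B_j$ under the corresponding target, so that $\sum_jm_j=\langle\kappa_0\rangle$. Splitting each indicator $\mathbb 1_{B_j}$ into $\lfloor m_j/s\rfloor$ equal parts gives a packing. Hence
$$M(s)\ge\langle\kappa_0\rangle/s-k\ge\langle\kappa_0\rangle(1/s-1/v).\qquad\square$$

### B.2 Proof of Theorem 1

Imagine that all labels are drawn in advance and revealed when bought.

**Validity.** Given its size, $A_t$ is an i.i.d. sample from $Q_t$. Counting unlabeled members as errors can only lower the threshold. By (1), $\hat\tau_t\le\tau_{Q_t}(\varepsilon)$ with probability at least $1-\delta/2$.

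**Tolerance.** At $\tau=\tau_{Q_t}(\varepsilon/2)$, the number $K$ of true errors in $A_t$ is Poisson with mean at most $\varepsilon N/2$. For large $C$, Chernoff bounds give $K\le9\varepsilon N/16$ and $|A_t|\ge15N/16$ with probability at least $1-\delta/2$. On this event, the count used by PS-L satisfies
$$k\le K+\varepsilon N/4\le\tfrac{13}{15}\,\varepsilon|A_t|.$$
For large $C$, it follows that
$$F(k;|A_t|,\varepsilon)\le\exp\big(-\tfrac12(\tfrac2{15})^2\varepsilon|A_t|\big)\le\delta/2.$$
Hence $\hat\tau_t\ge\tau$.

**Cost.** Take $\kappa_0$ from Lemma 2 with $s=\varepsilon/32$ and $v=\varepsilon/16$. Then $O_t=|A_t\setminus A(N\kappa_0)|$ is Poisson with mean at most $\varepsilon N/16$. Let $U_t$ labels be bought in round $t$, of which $I_t$ lie in $A(N\kappa_0)$. Either $U_t=0$, or $U_t>\varepsilon N/4$ and
$$U_t\le2U_t-\varepsilon N/4\le2I_t+2(O_t-\varepsilon N/8)_+.$$
No label is bought twice, so $\sum_t\mathbb EI_t\le N\langle\kappa_0\rangle\le C\ell M(\varepsilon/32)/16$. Since $z_+\le2^z$, for large $C$ we also have
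$$2\,\mathbb E(O_t-\varepsilon N/8)_+\le2\exp\big(-(2\log2-1)\varepsilon N/16\big)\le\delta.$$
Summing over $t$ proves the claim. $\square$

### B.3 Proof of Lemma 1

Let $\kappa^*$ be integrable with $D_{w_t}(\kappa^*)\le(1-\rho)\gamma=\gamma-4\eta$ for all $t$. Such a function exists, since a large multiple of $\sum_tw_t$ works. Consider the potential $\Phi=\langle(\kappa^*-\kappa)_+\rangle$, which starts at $\langle\kappa^*\rangle$.

Fix an update with weight $w$ and maximizer $h$, and put
$$g=\frac{hw^2}{w+\kappa},\qquad g^*=\frac{hw^2}{w+\kappa^*}.$$
Then $\langle g\rangle>\gamma-2\eta$ and $\langle g^*\rangle\le\gamma-4\eta$. Pointwise, we have $g-g^*\le g$ and
$$g-g^*=h\cdot\frac{w}{w+\kappa}\cdot\frac{w}{w+\kappa^*}\cdot(\kappa^*-\kappa)\le(\kappa^*-\kappa)_+.$$
Adding $g$ to $\kappa$ therefore lowers $\Phi$ by
$$\big\langle\min\{g,(\kappa^*-\kappa)_+\}\big\rangle\ge\langle g\rangle-\langle g^*\rangle\ge\frac{2\eta}{\gamma-2\eta}\langle g\rangle\ge\frac\rho2\langle g\rangle.$$
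Since $\Phi\ge0$, the total mass added is at most $(2/\rho)\langle\kappa^*\rangle$. Each update adds more than $\gamma-2\eta>0$, so there are finitely many. Taking the infimum over $\kappa^*$ proves the claim. $\square$

### B.4 Proof of Theorem 2

The envelope is deterministic and only grows. The cost is therefore $N\langle\kappa\rangle$ for the final $\kappa$. Since $N=32\ell/(\rho^2\gamma)$, Lemma 1 gives the stated bound.

Fix a target $Q$ with weight $w$, and let $\kappa$ be the envelope after Step 1, so $D_w(\kappa)\le\gamma-2\eta$.

**Concentration.** Let $0\le h\le1$ with $\langle hw\rangle\le\varepsilon$. Let $Z_h$ be $1/N$ times the sum of $u$ over a Poisson process with intensity $N\kappa h\,dP_X$. By (4) and (5),
$$\langle hw\rangle-(\gamma-2\eta)\le\mathbb EZ_h\le\langle hw\rangle,\qquad N\operatorname{Var}Z_h=\langle h\kappa u^2\rangle\le\langle hwu\rangle\le\gamma-2\eta. \tag{6}$$
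Bernstein's inequality states that a Poisson sum with terms in $[0,1]$ and variance $\sigma^2$ deviates from its mean by at least $a$, in a given direction, with probability at most $\exp(-a^2/(2\sigma^2+2a/3))$. Thus $Z_h$ deviates by at least $\eta$ in a given direction with probability at most $\exp(-N\eta^2/(2\gamma))=\delta/2$.

**Tolerance.** Let $\tau=\tau_Q(\varepsilon-\gamma)$ and $h(x)=\mathbb P[f(x,y)<\tau\mid x]$. By Poisson thinning, the statistic in Step 3 at $\tau$ is distributed as $Z_h$. Its mean is at most $\varepsilon-\gamma$. Hence $\hat\tau\ge\tau$ with probability at least $1-\delta/2$.

**Validity.** Let $\tau=\tau_Q(\varepsilon)$ and $r(x)=\mathbb P[f(x,y)\le\tau\mid x]$, so that $\langle rw\rangle\ge\varepsilon$. Keep each labeled example with $f(x_i,y_i)\le\tau$ independently with probability $\varepsilon/\langle rw\rangle$. The kept examples give a sum $Z_h$ with $\langle hw\rangle=\varepsilon$. By (6), $\mathbb EZ_h\ge\varepsilon-\gamma+2\eta$. If $\hat\tau>\tau$, then $Z_h\le\varepsilon-\gamma+\eta$, which has probability at most $\delta/2$. $\square$

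### B.5 Proof of Theorem 3

**Reduction to testing.** For $r:\mathcal X\to[0,1]$, let the label at $x$ be $y^-(x)$ with probability $r(x)$, and $y^+(x)$ otherwise. A target with weight $w$ then has error $\langle rw\rangle$ at $\tau_0$. Fix a procedure of finite cost $n$ that is PAC with tolerance $\gamma$, and suppose
$$\langle r_0w\rangle\le\varepsilon-\gamma,\qquad\langle r_1w\rangle>\varepsilon.$$
The event $\hat\tau\ge\tau_0$ has probability at least $1-\delta$ under $r_0$, and at most $\delta$ under $r_1$.

Let $\Lambda(B)$ be the expected number of labels bought in $B$ under $r_0$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. By the chain rule, the relative entropy between the two transcripts, truncated after any fixed number of purchases, is at most $\int\mathrm{kl}(r_0,r_1)\,d\Lambda$. Applying data processing and removing the truncation gives
$$\int\mathrm{kl}(r_0,r_1)\,d\Lambda\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac12\log\tfrac3{4\delta}\ge\ell/4. \tag{7}$$

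Let $\lambda$ be the density of the part of $\Lambda$ that is absolutely continuous with respect to $P_X$. Then $\langle\lambda\rangle\le n$. Below we set $h=0$ on a $P_X$-null set carrying the rest of $\Lambda$. This makes $r_0=r_1$ there, so that set contributes nothing to (7).

**Passive procedures.** Let $\gamma=(1-\rho)\beta$. Here $\Lambda$ does not depend on $r_0$. Fix any $\theta>4\beta\log(2/\rho)/\ell$, and set $\kappa=\theta\lambda$. We claim that $D_w(\kappa)\le\beta$ for every target. This gives $\Gamma(\beta)\le\theta n$, and hence the first bound.

Suppose instead that $D_w(\kappa)>\beta$, and put $u=w/(w+\kappa)$. By scaling down a maximizer in (5), we find $h$ with $\langle hw\rangle\le\varepsilon$ and $\langle hwu\rangle=\beta'$, where $\beta'>\beta$ is as close to $\beta$ as we wish. With $v=(1-\rho)u$ and a constant $c\in[0,1]$, define
$$r_0=h\,\frac{1-v}2+(1-h)c,\qquad r_1=h\,\frac{1+v}2+(1-h)c.$$
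At $c=0$ we have $\langle r_0w\rangle\le(\varepsilon-\gamma)/2$. At $c=1$ we have $\langle r_0w\rangle\ge1-\varepsilon\ge\varepsilon$. So we can choose $c$ with $\langle r_0w\rangle=\varepsilon-\gamma$. Then $\langle r_1w\rangle=\varepsilon-\gamma+(1-\rho)\beta'>\varepsilon$.

By joint convexity of relative entropy,
$$\mathrm{kl}(r_0,r_1)\le h\,v\log\frac{1+v}{1-v}\le h\,u^2\log\frac2\rho.$$
The second inequality holds because $\log\frac{1+v}{1-v}$ is convex in $u\in[0,1]$ and vanishes at $u=0$. Since $\kappa u\le w$, the left side of (7) is at most $\beta'\log(2/\rho)/\theta$. For $\beta'$ close to $\beta$, this is less than $\ell/4$, a contradiction.

**General procedures.** Let $\gamma=(1-\rho)(1-\varepsilon)\beta$. We now fix the baseline first, taking $r_0\equiv\varepsilon-\gamma\ge\rho\varepsilon$. This determines $\lambda$. Fix any
$$\theta>\frac{8\min\{\varepsilon,\beta/\varepsilon\}}{\rho^2\ell}=\frac{8\beta\,G(\beta)}{\rho^2\ell},$$
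and set $\kappa=\theta\lambda$. If $D_w(\kappa)>\beta$ for some target, choose $u$, $h$, and $\beta'$ as above. Define
$$r_1=r_0+\Delta,\qquad\Delta=(1-\rho)(1-\varepsilon)hu.$$
Then $\langle r_1w\rangle>\varepsilon$ and $1-r_1\ge\rho/2$. Hence
$$\mathrm{kl}(r_0,r_1)\le\frac{\Delta^2}{r_1(1-r_1)}\le\frac2\rho\min\Big\{\Delta,\frac{\Delta^2}{r_0}\Big\}\le\frac2{\rho^2}\min\Big\{hu,\frac{hu^2}\varepsilon\Big\}.$$
Using $\kappa u\le w$ again, the left side of (7) is at most $2\min\{\varepsilon,\beta'/\varepsilon\}/(\rho^2\theta)$. For $\beta'$ close to $\beta$, this is less than $\ell/4$, a contradiction. So $\Gamma(\beta)\le\theta n$, which gives the second bound. $\square$

### B.6 Proofs of Proposition 1 and Corollary 2

**Lower bound.** Let $\kappa$ be feasible for $\Gamma(\beta)$. Take a packing at level $s'$, and scale each $h_j$ down so that $\langle h_jw\rangle=s'$ for its target $w$. By Cauchy-Schwarz,
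$$s'^2\le\Big\langle\frac{h_jw^2}{w+\kappa}\Big\rangle\,\langle h_j(w+\kappa)\rangle\le\beta\big(s'+\langle h_j\kappa\rangle\big).$$
So $\langle h_j\kappa\rangle\ge s'(s'-\beta)/\beta$. Sum over $j$ and use $\sum_jh_j\le1$.

**Upper bound.** Take $\kappa_0$ from Lemma 2 with $v=(s+\beta)/2$, so that $\langle\kappa_0\rangle\le2\beta sM(s)/(\beta-s)$. For any $a>0$,
$$\frac{w^2}{w+a\kappa_0}\le(w-\kappa_0)_++\frac w{1+a}.$$
This is immediate when $w\le\kappa_0$. Otherwise, it follows from
$$w-\frac{w^2}{w+a\kappa_0}=\frac{a\kappa_0w}{w+a\kappa_0}\ge\frac{a\kappa_0}{1+a}\ge\kappa_0-\frac{w}{1+a}.$$
With $a=2\varepsilon/(\beta-s)$, every target has $D_w(a\kappa_0)\le v+\varepsilon/a=\beta$. Thus $\Gamma(\beta)\le a\langle\kappa_0\rangle$.

**Corollary 2.** For the lower bound, apply Theorem 3 with $\rho=1/5$ and $\beta=5\varepsilon/6$. Then $(1-\rho)(1-\varepsilon)\beta\ge\varepsilon/2$ and $\beta G(\beta)\le\varepsilon$, while Proposition 1 gives $\Gamma(\beta)\ge\varepsilon M(\varepsilon)/5$. The claim follows because $n^{\rm ad}$ is non-increasing.

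For the upper bound, apply Theorem 2 with $\rho=1/4$. Proposition 1 gives $\Gamma(3\varepsilon/8)\le24\varepsilon M(\varepsilon/4)$. $\square$

### B.7 Proof of Proposition 2

Let $r(x)=\mathbb P[y=0\mid x]$. For the score $f(x,y)=y$, condition (2) asks for $\hat\tau=1$ when $\langle rw\rangle\le\varepsilon-\gamma$, and for $\hat\tau=0$ when $\langle rw\rangle>\varepsilon$. Either output is allowed in between.

Let $P_X$ be uniform on $\{1,\dots,T\}$. Let target $t$ mix $P_X$, with weight $1-\varepsilon$, and the point mass at $t$, with weight $\varepsilon$. Then $M(\varepsilon)\ge T$. Theorem 3 and Proposition 1, with $\rho=1/2$, $\beta=2\gamma$, and $s'=\varepsilon$, give
$$n^*(\gamma)=\Omega(T\ell\,\varepsilon^2/\gamma^2).$$

The error of target $t$ is $(1-\varepsilon)\langle r\rangle+\varepsilon r(t)$. Consider the following procedure.

1. Estimate $\langle r\rangle$ to within $\gamma/4$, with failure probability at most $\min\{\delta/4,\varepsilon\}$. The cost does not depend on $T$. If the estimate exceeds $3\varepsilon$, output $0$ for all targets and stop. This is correct when the estimate is accurate, since then $\langle r\rangle>2\varepsilon$.
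2. Buy $n_0=\lceil(\varepsilon/\gamma)\log(4/\delta)\rceil$ labels at each $t$. If $K_t$ of them are zero, set $s_t=(2K_t+8\log(4/\delta))/n_0$. Then $s_t\ge4\gamma/\varepsilon$, and a Chernoff bound gives $s_t\ge r(t)$ with probability at least $1-\delta/4$.
3. Buy $\lceil48(\varepsilon/\gamma)^2s_t\log(8/\delta)\rceil$ fresh labels at $t$. If $s_t\ge r(t)$, Bernstein's inequality shows that they estimate $r(t)$ to within $\gamma/(4\varepsilon)$ with probability at least $1-\delta/4$.
4. Output $1$ if the resulting error estimate is at most $\varepsilon-\gamma/2$, and $0$ otherwise.

Outside the three failure events, the estimate in Step 4 is within $\gamma/2$ of the truth. So the procedure satisfies (2).

If $\langle r\rangle>4\varepsilon$, the procedure passes Step 1 with probability at most $\varepsilon$. Hence $\langle r\rangle\,\mathbb P[\text{pass}]\le4\varepsilon$ in all cases. Also, $\mathbb Es_t\le2r(t)+8\gamma/\varepsilon$. For large $T$, the cost is therefore
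$$O\big(T\ell(\varepsilon/\gamma+\varepsilon^3/\gamma^2)\big)=O\big(n^*(\gamma)/G(\gamma)\big).\qquad\square$$

### B.8 Proof of Proposition 3

We keep the notation $r$ from Appendix B.7. Let $\mathcal X=\{0\}\cup(\{1,\dots,J\}\times\{0,1\}^k)$ and $a=\gamma(1+2^{-k-2})$. For a binary string $v$ of length at most $k$, let $B_{j,v}$ be the set of points $(j,z)$ such that $v$ is a prefix of $z$. Target $(j,v)$ puts mass $1-a$ at $0$ and spreads mass $a$ uniformly over $B_{j,v}$.

Draw $z_1,\dots,z_J$ independently and uniformly from $\{0,1\}^k$. For each $j$ in turn, present the $k+1$ targets given by the prefixes of $z_j$, shortest first.

**Offline cost.** Estimate $r(0)$ to within $\gamma2^{-k}/16$, at a cost independent of $J$. Estimate each $r(j,z_j)$ to within $1/8$, using $O(\ell)$ labels. Allow each estimate failure probability $\delta/2$.

A target in block $j$ gives $(j,z_j)$ some mass $m\ge\gamma2^{-k}$. With probability at least $1-\delta$, the estimates confine its error to an interval of length at most
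$$(a-m)+m/4+\gamma2^{-k}/8<\gamma.$$
Output $1$ exactly when the upper endpoint is at most $\varepsilon$. This satisfies (2), so $n^*(\gamma)=O(J\ell)$ for large $J$, whatever the strings $z_j$ are.

**Online cost.** Let $r(0)=(\varepsilon-\gamma)/(1-a)$, and let $r=0$ elsewhere. Every target has error $\varepsilon-\gamma$, so the procedure must output $1$ with probability at least $1-\delta$. Changing $r$ to $1$ on $B_{j,v}$ raises the error of target $(j,v)$ above $\varepsilon$. The two runs agree until a label in $B_{j,v}$ is bought. Thus, under the original $r$, the procedure holds a label in $B_{j,v}$ when it answers with probability at least $1-2\delta\ge1/2$.

When a label is bought, the unrevealed bits of the strings $z_j$ are still uniform. From then on, the expected number of rounds in which that label lies in the current set $B_{j,v}$ is at most $\sum_{i\ge0}2^{-i}=2$. There are $J(k+1)$ rounds, so the expected number of labels is at least $J(k+1)/4$.

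For some choice of the strings, the ratio to $n^*(\gamma)$ is therefore $\Omega(k/\ell)$. This exceeds $R$ for large $k$. $\square$
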